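# A Charging Proof that the Simplex and Policy-Iteration Methods are Strongly Polynomial for a Fixed Discount Rate

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ye (2011) that Dantzig's simplex method and Howard's policy-iteration method are *strongly* polynomial for the Markov decision problem with a fixed discount rate $\gamma$. Earlier proofs establish geometric convergence to the optimum, deduce that some action is eliminated forever, and repeat the argument in phases. Our proof has none of these three steps. It charges each iteration to one action and bounds the charges by a single integral, for both methods at once. With $m$ states and $n$ actions, it gives at most $\frac{m(n-m)}{1-\gamma}\left(1+\log\frac1{1-\gamma}\right)$ iterations. This is smaller than Ye's bound for every $m\ge2$ and, for the simplex method, never larger than the bound of Scherrer (2016).

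Key words: Simplex Method; Policy-Iteration Method; Markov Decision Problem; Strongly Polynomial Time

MSC Subject Classification: Primary: 90C40, 90C05; Secondary: 68Q25

---

## 1. Introduction

A discounted Markov decision problem (DMDP) describes a system that moves at random among $m$ states under the influence of a controller. There are $n$ actions, partitioned into nonempty sets $\mathcal A_1,\dots,\mathcal A_m$. In state $i$ the controller selects an action $j\in\mathcal A_i$ and pays $c_j$, and the next state is drawn from a probability vector $\mathbf p_j\in\mathbf R^m$. A payment made after $k$ steps is weighted by $\gamma^k$, where $0\le\gamma<1$.

A *policy* $\pi$ selects one action $\pi_i\in\mathcal A_i$ in each state, and we also regard it as a set of $m$ actions. It is *optimal* if it minimizes the expected discounted cost from every starting state.

The problem has a classical linear programming (LP) form; see d'Epenoux [4]:

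$$\text{minimize }\ \mathbf c^T\mathbf x\quad\text{subject to }\ A\mathbf x=\mathbf e,\quad \mathbf x\ge\mathbf 0,\qquad\text{where } A=E-\gamma P. \tag{1}$$

Here $\mathbf e$ is the all-ones vector, $P$ has columns $\mathbf p_j$, and $E_{ij}$ is one if $j\in\mathcal A_i$ and zero otherwise. Throughout, logarithms are natural, inequalities between vectors or matrices are entrywise, and

$$H=\frac1{1-\gamma}.$$

## 2. Literature and Complexity

The simplex method of Dantzig [3] and the policy-iteration method of Howard (1960) [8] both move from policy to policy. The first strongly polynomial algorithm for fixed $\gamma$, however, was an interior-point method of Ye (2005) [12]. Ye (2011) [13, Theorem 4.2 and Corollary 4.1] then proved that the two classical methods are also strongly polynomial: from any policy, each stops within

$$m(n-m)H\log(m^2H) \tag{2}$$

iterations. Kitahara and Mizuno (2013) [9] carried his argument over to general LPs. Hansen, Miltersen and Zwick (2013) [7] saved a factor $m$ for policy iteration. Scherrer (2016) [11] removed $m$ from the logarithm for both methods, as Akian and Gaubert (2013) [1] did independently for policy iteration. When $\gamma$ is part of the input, policy iteration is not polynomial even for deterministic transitions; see Zhong and Ye (2026) [14].

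The iteration bounds compare as follows.

| | Simplex | Policy-Iteration |
|---|---|---|
| Ye [13] | $m(n-m)H\log(m^2H)$ | the same |
| Hansen et al. [7] | | $O(nH\log(mH))$ |
| Scherrer [11] | $m(n-m)(1+2H\log H)$ | $(n-m)\lceil H\log H\rceil$ |
| This paper | $m(n-m)H(1+\log H)$ | the bound of [11], recovered |

The proofs in [7, 9, 11, 13] share one plan:

(a) Show that the distance to the optimum decreases geometrically.

(b) Deduce that some action of the starting policy is never used after a certain number of iterations.

(c) Restart the argument, once for each action to be eliminated.

Action elimination also underlies the recent analyses of Graur, Sidford and Tu (2026) [6] and Asadi et al. (2026) [2]. The simplest version of the plan that we know is Scherrer's. It is short for policy iteration. For the simplex method [11, Section 8], it also keeps a switch counter for each state, finds the state switched most often, and goes back to the last time that state was switched.

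In this paper, we replace (a), (b), (c) and this bookkeeping by a direct count. We compare each policy of a run with the last one, look at the state where their values differ most, and charge the iteration to the action currently used there. One inequality at that state gives the estimates needed to bound the charges. The last policy need not be optimal, so the count does not use the existence of an optimum, dual feasibility or strict complementarity.

The one-step ingredients are not new. Lemma 4.1 is Howard's policy improvement property. When the reference policy is optimal, the inequalities of Lemma 4.2 are essentially those in [11, Sections 7 and 8], which are maximum-norm versions of Ye's. The idea of tying the optimality gap to the reduced cost of a single action is Ye's. Post and Ye (2015) [10] used the last policy of a stretch of iterations as a reference, within an elimination argument. Integrating the reciprocal of the guaranteed progress is a familiar way to count the steps of a greedy algorithm. Our contribution is the charging argument that leads from these one-step facts straight to the theorem, and the sharper simplex bound that results. All the facts we use are proved below.

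## 3. Preliminaries and Formulations

This section records the standard dictionary between (1) and policies. A subscript $\pi$ selects the columns or entries $\pi_1,\dots,\pi_m$.

### 3.1 DMDP Properties

For a policy $\pi$, the matrix $P_\pi$ is column stochastic and $A_\pi=I-\gamma P_\pi$. Hence

$$A_\pi^{-1}=I+\gamma P_\pi+\gamma^2P_\pi^2+\cdots\ \ge\ I, \tag{3}$$

and $\pi$ is a feasible basis of (1). Conversely, row $i$ of (1) forces $\sum_{j\in\mathcal A_i}x_j\ge1$. So a feasible basis meets each of the $m$ sets $\mathcal A_i$ and is a policy. Adding the rows gives $\mathbf e^T\mathbf x=mH$, so the LP is bounded. A simplex pivot that brings in $j\in\mathcal A_i$ therefore replaces $\pi_i$ by $j$.

The *value vector* and the *reduced cost vector* of $\pi$ are

$$\mathbf y^\pi=(A_\pi^T)^{-1}\mathbf c_\pi,\qquad \mathbf s^\pi=\mathbf c-A^T\mathbf y^\pi .$$

By (3), $y_i^\pi$ is the expected discounted cost of following $\pi$ from state $i$. By definition, $s_j^\pi=0$ for $j\in\pi$.

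For two policies $\pi$ and $\sigma$, put $\mathbf d=\mathbf y^\pi-\mathbf y^\sigma$. Subtracting the definitions gives $\mathbf s^\sigma-\mathbf s^\pi=A^T\mathbf d$, that is,

$$s_j^\sigma-s_j^\pi=d_i-\gamma\,\mathbf p_j^T\mathbf d,\qquad j\in\mathcal A_i. \tag{4}$$

In particular, a policy $\sigma$ with $\mathbf s^\sigma\ge\mathbf 0$ is optimal: for every $\pi$ we have $A_\pi^T\mathbf d=\mathbf s^\sigma_\pi\ge\mathbf 0$, and so $\mathbf d\ge\mathbf 0$ by (3).

### 3.2 The Simplex and Policy-Iteration Methods

Let $\Delta(\pi)=-\min_j s_j^\pi\ge0$. If $\Delta(\pi)=0$, then $\pi$ is optimal and both methods stop. Otherwise they perform an *iteration*, which replaces $\pi$ by a policy $\pi^+$. Ties may be broken in any way.

**The simplex method** brings in one action of reduced cost $-\Delta(\pi)$.

**The policy-iteration method** brings in an action of least reduced cost in every state where that cost is negative.

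The main theorem uses only the following property, which both methods have:

$$s_j^\pi\le0\ \text{ for all } j\in\pi^+,\qquad s_j^\pi=-\Delta(\pi)<0\ \text{ for some } j\in\pi^+. \tag{5}$$

## 4. Strong Polynomiality

The first lemma says that an iteration raises no value and lowers some value by at least $\Delta(\pi)$.

**Lemma 4.1** *In every iteration, $\mathbf y^\pi-\mathbf y^{\pi^+}\ge-\mathbf s^\pi_{\pi^+}\ge\mathbf 0$.*

*Proof.* By (4) and (5), $A_{\pi^+}^T(\mathbf y^\pi-\mathbf y^{\pi^+})=-\mathbf s^\pi_{\pi^+}\ge\mathbf 0$. Now apply (3). □

The second lemma identifies the action to be charged.

**Lemma 4.2** *Let $\pi$ and $\sigma$ be policies such that $\mathbf d=\mathbf y^\pi-\mathbf y^\sigma$ is nonnegative, with largest entry $d_i=D>0$. Then*

$$D\le H\Delta(\pi)\qquad\text{and}\qquad s^\sigma_{\pi_i}\le D\le Hs^\sigma_{\pi_i}.$$

*In particular $s^\sigma_{\pi_i}>0$, so $\pi_i\notin\sigma$.*

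*Proof.* Since $0\le\mathbf p_j^T\mathbf d\le D$, identity (4) gives

$$D/H\ \le\ s_j^\sigma-s_j^\pi\ \le\ D\qquad\text{for all } j\in\mathcal A_i. \tag{6}$$

For the first claim take $j=\sigma_i$, so that $s_j^\sigma=0$. For the second take $j=\pi_i$, so that $s_j^\pi=0$. □

We can now count the iterations.

**Theorem 4.1** *From any initial policy, the simplex method and the policy-iteration method each stop at an optimal policy after at most $m(n-m)H(1+\log H)$ iterations.*

*Proof.* Suppose the method performs $N$ iterations, producing $\pi^0,\dots,\pi^N$, and put $\sigma=\pi^N$. Let $D_t$ be the largest entry of $\mathbf y^{\pi^t}-\mathbf y^\sigma$, and let $g_t$ be the average entry. By Lemma 4.1, this vector is nonnegative, and it is nonzero for $t<N$. For such $t$, the two lemmas give

$$g_t-g_{t+1}\ \ge\ \frac{\Delta(\pi^t)}m\ \ge\ \frac{D_t}{mH}. \tag{7}$$

Charge iteration $t$ to the action that $\pi^t$ uses in a state where $D_t$ is attained. By Lemma 4.2, this is one of the $n-m$ actions outside $\sigma$.

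Fix a charged action $j$ and write $a=s_j^\sigma>0$. If iteration $t$ is charged to $j$, then $a\le D_t\le Ha$ by Lemma 4.2. Also $g_t\le D_t$. So the interval $[g_{t+1},g_t]$ lies in $[0,Ha]$, and (7) gives

$$\int_{g_{t+1}}^{g_t}\frac{du}{\max\{u,a\}}\ \ge\ \frac{g_t-g_{t+1}}{D_t}\ \ge\ \frac1{mH}.$$

These intervals do not overlap, because $g_t$ decreases, and

$$\int_0^{Ha}\frac{du}{\max\{u,a\}}=1+\log H.$$

Hence $j$ is charged at most $mH(1+\log H)$ times, and $N\le m(n-m)H(1+\log H)$. The method must therefore stop, and it stops only at an optimal policy. □

Theorem 4.1 contains Ye's bound (2), since $1<\log m^2$ for $m\ge2$. If $m=1$, then $s_j^\pi=c_j-c_{\pi_1}$, and both methods finish in one iteration from any non-optimal policy. (In this trivial case (2) can be less than one and must be read as allowing that iteration.) The theorem also contains Scherrer's simplex bound, since $H\le1+H\log H$.

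The arithmetic cost is the usual one. After the first basis has been inverted in $O(m^3)$ operations, a simplex iteration takes $O(m^2)$ operations for a rank-one update of the inverse and for $\mathbf y^\pi$, and $O(mn)$ for $\mathbf s^\pi$. An iteration of Howard's method solves one linear system and computes $\mathbf s^\pi$, in $O(m^3+mn)$ operations. Since $m\le n$, we obtain Ye's theorem.

**Corollary 4.1** *For fixed $\gamma$, both methods are strongly polynomial. Each performs $O(m(n-m))$ iterations. An iteration costs $O(mn)$ arithmetic operations for the simplex method and $O(m^2n)$ for the policy-iteration method.*

For this corollary alone, even the integral is unnecessary. By (7), each iteration charged to $j$ uses up a subinterval of $[0,Ha]$ of length at least $a/(mH)$, so there are at most $mH^2$ of them.

## 5. Extensions and Remarks

Nothing in this section is needed for the main theorem. We first show that the same charges give Scherrer's sharper bound for Howard's method.

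**Corollary 5.1** (Scherrer [11]) *For $0<\gamma<1$, the policy-iteration method performs at most $(n-m)\lceil H\log H\rceil$ iterations.*

*Proof.* Keep the notation of Theorem 4.1. Let $j\in\mathcal A_i$ be charged $k\ge1$ times, and consider the nonincreasing quantity $y_i^{\pi^t}-y_i^\sigma$. At each iteration charged to $j$ it equals $D_t\in[a,Ha]$. By (6), the action $\sigma_i$ then has reduced cost at most $-D_t/H$, and hence so does the action that the method brings in at state $i$. By Lemma 4.1, the quantity drops to at most $\gamma D_t$. Thus $a\le\gamma^{k-1}Ha$. Since $\log(1/\gamma)>1/H$ and $H>1$, we get $k-1<H\log H$. □

Theorem 4.1 also extends to transient models; see [1, 5] and [13, Section 5] for earlier results on these. Replace $\gamma P$ by a nonnegative matrix $Q$ with columns $\mathbf q_j$, and define the two methods on policies as in Section 3.2.

**Corollary 5.2** *Let $H$ now be any number such that, for every policy $\pi$, the series $M_\pi=\sum_{k\ge0}(Q_\pi^T)^k$ converges and has row sums at most $H$. Then Theorem 4.1 holds with this $H$.*

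*Proof.* We have $(A_\pi^T)^{-1}=M_\pi\ge I$, so the optimality test and Lemma 4.1 are unchanged. In the setting of Lemma 4.2, identity (4) gives

$$\mathbf d=M_\sigma(-\mathbf s^\pi_\sigma)=M_\pi\mathbf s^\sigma_\pi .$$

Hence $D\le H\Delta(\pi)$ and $D\le Hs_j^\sigma$, where $j=\pi_l$ maximizes $s_j^\sigma$ over $j\in\pi$. Moreover $s_j^\sigma=d_l-\mathbf q_j^T\mathbf d\le D$. Charge the iteration to this $j$ and count as before. □

Suppose, for example, that every $Q_\pi$ is column substochastic with spectral radius at most $\gamma<1$. The entry $(M_\pi)_{il}$ is the expected number of visits to $l$ starting from $i$, so it is at most $(M_\pi)_{ll}$. Each row sum is then at most the trace of $M_\pi$. The trace is at most $m/(1-\gamma)$, because every eigenvalue of $M_\pi$ has modulus at most $1/(1-\gamma)$. Thus Corollary 5.2 applies with $H=m/(1-\gamma)$, and both methods are strongly polynomial for fixed $\gamma$.

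This count is about $m$ times the one stated in Ye's extension [13, Corollary 5.1], which we do not claim. The derivation there uses $\mathbf e^TM_\pi\mathbf e\le m/(1-\gamma)$, and this does not follow from the spectral radius alone: a directed path has spectral radius zero and $\mathbf e^TM_\pi\mathbf e=m(m+1)/2$.

Finally, each factor in Theorem 4.1 has a single source. There are $n-m$ actions to charge, an iteration gains the fraction $1/(mH)$ in (7), and $\log H$ is the logarithmic width of the range $[a,Ha]$ in Lemma 4.2. We do not know whether a different choice of charges can remove this last factor.
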